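\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bzero}{\boldsymbol{0}}

\begin{document}
\title{Dimension-independent convergence rates of randomized nets without summable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension-independent error bounds for quasi-Monte Carlo integration usually
assume that the variables decrease in importance. We allow them to be equally
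important and restrict only their interactions. Suppose that the ANOVA
components of the integrand lie on the cliques of a given graph and have
square-summable mixed Sobolev norms of some positive order. We prove that
randomized rules with nonnegative weights summing to one can beat the Monte Carlo
rate uniformly in the dimension if and only if the vector chromatic number of
the graph is finite. In that case, randomized digital nets adapted to the graph
have error $O(n^{-1/2-c})$ for some $c>0$. For weighted spaces, we show that the
usual sum over all sets of variables can be replaced by the largest sum over the
sets containing one variable. This gives the optimal exponent, among all
randomized algorithms, for a class of power-law interactions on a lattice.
Medians of nonnegative rules chosen without knowledge of the interactions have
no such guarantee, even when each variable interacts with only one other.
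\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo (RQMC) methods estimate an integral over $[0,1]^s$
from $n$ dependent sample points. For smooth integrands in a fixed dimension,
they converge much faster than the Monte Carlo (MC) rate $n^{-1/2}$. The MC rate,
however, holds uniformly in $s$. A basic problem is to decide when the advantage
of RQMC is uniform as well.

The standard sufficient conditions go back to Sloan and Wo\'zniakowski
\cite{SW}. Each set $u$ of variables receives a weight $\gamma_u$, and a power of
these weights must be summable over all $u$. Under such a condition, randomized
lattice rules attain nearly the optimal rate $n^{-a-1/2}$ for mixed smoothness
$a$ \cite{KKNU,DGS}. Pan \cite{Pan} proved that the median of randomized digital
nets does so without being told the smoothness or the weights. Related results
hold for medians of lattice rules \cite{GK}, Hankel nets \cite{GLT} and coarsely
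scrambled Sobol' points \cite{YZP}. In all these results, summability forces a
bounded number of variables to account for nearly all of the integrand.

That is low effective dimension in the \emph{truncation} sense. Caflisch,
Morokoff and Owen \cite{CMO} also proposed the \emph{superposition} sense, in
which all variables may matter but only small groups of them interact. Pan
motivates his conditions by this concentration on low-order interactions. Yet
the conditions exclude an integrand as simple as
\[
s^{-1/2}\sum_{j=1}^{s-1}g_j(x_j,x_{j+1})
\]
with smooth terms $g_j$ of comparable size. Sums over long time series and large
spatial domains have this character. Additive integrands are handled by Latin
hypercube sampling \cite{Stein}, while the bounds for general finite-order
weights grow polynomially with $s$ \cite{SWW}.

We determine exactly which interaction graphs allow RQMC to keep its advantage.
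For a graph $G$ on $\N$, let $\tau(G)$ be the largest $\tau\in[0,1]$ such that the
vertices of every finite subgraph can be assigned unit vectors $v_j$ with
\[
\langle v_j,v_l\rangle\le-\tau\quad\text{for all edges }\{j,l\}.
\]
The number $1+1/\tau(G)$ is the \emph{vector chromatic number} of Karger, Motwani
and Sudan \cite{KMS}. Let $\mathcal F_{G,s}$ be the set of functions on $[0,1]^s$
whose ANOVA components $f_u$ vanish unless $u$ is a clique of $G$, and which
satisfy $\sum_{u\ne\varnothing}\|f_u\|_a^2\le1$. Here $\|\cdot\|_a$ is the mixed
Sobolev norm of order $a$, defined in Section~\ref{sec:anova}. On this class, MC
has root mean squared error (RMSE) at most $n^{-1/2}$.

\begin{theorem}\label{thm:main}
Let $G$ be any graph on $\N$ and let $a>0$.
\begin{enumerate}
\item[(i)] If $\tau(G)>0$, there are $c,C>0$, depending only on $a$ and
$\tau(G)$, such that for all $s$ and $n=2^m$ some randomized digital net with $n$
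points has RMSE at most $Cn^{-1/2-c}$ for every $f\in\mathcal F_{G,s}$.
\item[(ii)] If $\tau(G)=0$, then for every $n$ and all sufficiently large $s$,
every randomized $n$-point rule with nonnegative weights summing to one has RMSE
at least $c_an^{-1/2}$ for some $f\in\mathcal F_{G,s}$. The constant $c_a>0$
depends only on $a$.
\end{enumerate}
\end{theorem}

Thus any uniform $o(n^{-1/2})$ bound, for any equal-weight rule, can be upgraded
to a polynomial gain for digital nets. The criterion involves only pairs of
variables, although the integrands contain higher interactions. For a finite
graph, $\tau$ is the value of a semidefinite program. The criterion is strictly
weaker than finiteness of the chromatic number \cite{KMS}. The exponent $c$ that
we obtain is very small. Section~\ref{sec:examples} shows that for digital nets
it cannot in general exceed $\tau/(1-\tau)$, however large $a$ is. That section
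also shows that, for integrands with only pairwise interactions, signed weights
can break the barrier in (ii).

For sparse interactions we obtain sharp rates. Theorem~\ref{thm:local} gives
RMSE $O(n^{-\rho-1/2})$ in the weighted space, uniformly in $s$, whenever
$0<\rho<a$ and
\[
\sup_j\sum_{u\ni j}A^{|u|}\gamma_u^{1/\rho}<\infty,
\]
where $A$ depends only on $a$ and $\rho$. The classical condition has the same
form with a sum over all $u$. For example, every graph of bounded degree allows
nearly the full rate $n^{-a-1/2}$. For the lattice weights of
Corollary~\ref{cor:lattice}, no randomized algorithm has a better exponent, and
no deterministic algorithm converges uniformly in $s$.

Our nets use the interaction pattern, and the median trick cannot replace this
knowledge. Theorem~\ref{thm:lower} shows that a median of $R$ nonnegative
$n$-point rules has error at least of order $R^{-1}n^{-1/2}$ on the class of some
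perfect matching, once $s$ is even and $s\ge132Rn$. This applies to the median
estimators cited above.

Several ingredients have earlier sources. Grouping or favoring variables that
interact is the idea behind Latin supercube sampling \cite{OwenLSS} and the
lattice criteria of \cite{LL}. Graph coloring serves a similar purpose in matrix
probing \cite{TS}. The proof of Theorem~\ref{thm:local} is a randomized
component-by-component construction, as in \cite{DGS}, with a criterion that does
not accumulate over the components. Theorem~\ref{thm:main}(i) combines hyperplane
rounding \cite{GW} with Reed--Solomon parity checks at several scales. Part (ii)
starts from the familiar separation of diagonal terms \cite{Welch,SW}.

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:anova} defines the
function classes. Section~\ref{sec:local} treats locally summable weights.
Section~\ref{sec:graph} treats general graphs and proves
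Theorem~\ref{thm:main}. Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:disc} lists open questions.

\section{Background and notation}\label{sec:back}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $1{:}s=\{1,\dots,s\}$. The
support of $\bk\in\N_0^s$ is $\supp(\bk)=\{j:k_j\ne0\}$. The quantity to be
estimated is $\mu=\int_{[0,1]^s}f(\bx)\,\mathrm d\bx$, where
$f\in L^2([0,1]^s)$. All our lower bounds use smooth integrands, so point values
are well defined there.

\subsection{Digital nets and randomization}

Let $n=2^m$ and let $C_1,\dots,C_s$ be matrices over $\F_2$ with $m$ columns and
rows indexed by $\N$. The digitally shifted net has points $\bx_i$,
$i\in\F_2^m$, whose $j$-th coordinates have binary digits
\[
\vec x_{ij}=C_ji+\vec D_j .
\]
The shifts $\vec D_j$ consist of independent uniform bits. In a
\emph{randomized digital net}, the matrices may have any joint distribution
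independent of the shifts. The estimator is $\hat\mu=n^{-1}\sum_if(\bx_i)$.

\subsection{Walsh functions and variance}

For $k=\sum_{\ell\in\kappa}2^{\ell-1}$, let $\vec k$ be the indicator vector of
the finite set $\kappa\subset\N$. The Walsh functions
$\wal_{\bk}(\bx)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$ form an orthonormal
basis of $L^2([0,1]^s)$. We denote the coefficients of $f$ by $\hat f(\bk)$ and put
\[
Z(\bk)=\mathbf 1\Big\{\sum_{j=1}^s\vec k_j^{\mathsf T}C_j=0\Big\}.
\]
As a function of the shift, $\hat\mu$ has Walsh coefficients
$Z(\bk)\hat f(\bk)$. Hence $\hat\mu$ is unbiased, and Parseval's identity gives
\begin{equation}\label{eq:var}
\var(\hat\mu)=\sum_{\bk\ne\bzero}\Pr(Z(\bk)=1)\,|\hat f(\bk)|^2 .
\end{equation}

\subsection{Nonnegative rules and their medians}

A \emph{nonnegative rule} is a functional $Qf=\sum_{i=1}^nw_if(\bx_i)$ with
$w_i\ge0$ and $\sum_iw_i=1$. Its nodes and weights may be random but do not
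depend on $f$. An \emph{$(n,R)$-selection estimator} draws $R$ such rules, with
any joint distribution, and returns one of the values $Q_1f,\dots,Q_Rf$. The
choice may depend on these values. Examples are a single rule, with $R=1$, and
the median of an odd number $R$ of RQMC replicates.

\section{ANOVA decomposition and interaction graphs}\label{sec:anova}

The ANOVA component of $f$ indexed by $u\subseteq1{:}s$ is
\[
f_u=\sum_{\supp(\bk)=u}\hat f(\bk)\wal_{\bk}.
\]
It depends only on the variables in $u$ and has mean zero in each of them.

For $a>0$ and $g:[0,1]\to\R$, let $\|g\|_a^2$ be the infimum of
$\int_\R(1+y^2)^a|\mathcal F\tilde g(y)|^2\,\mathrm dy$ over extensions $\tilde g$
of $g$ to $\R$, where $\mathcal F$ is the unitary Fourier transform. For
functions of several variables, $\|\cdot\|_a$ denotes the Hilbert tensor product
of these norms. It dominates the $L^2$ norm and requires no periodicity. Given
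weights $\gamma_u\ge0$ for finite nonempty $u\subset\N$, define
\[
\|f\|_{a,\gamma}^2=\sum_{\varnothing\ne u\subseteq1{:}s}\gamma_u^{-2}\|f_u\|_a^2 ,
\]
where $\gamma_u=0$ requires $f_u=0$. We write $\|f\|_{a,G}$ when $\gamma_u$ is one
on the cliques of $G$, including singletons, and zero elsewhere. Thus
$\mathcal F_{G,s}=\{f:\|f\|_{a,G}\le1\}$.

Let $G_s$ be the subgraph induced on $1{:}s$. Then $\tau(G_s)$ decreases to
$\tau(G)$. If $\tau=\tau(G)>0$ and $u$ is a clique, then
$0\le\|\sum_{j\in u}v_j\|^2\le|u|-|u|(|u|-1)\tau$. Therefore
\begin{equation}\label{eq:clique}
|u|\le1+1/\tau .
\end{equation}

To describe the decay of Walsh coefficients, write $a=\alpha+\lambda$ with
$\alpha\in\N_0$ and $\lambda\in(0,1]$. Let $\ell_1>\ell_2>\cdots$ be the elements
of $\kappa$, followed by zeros. As in \cite{Dick,Pan}, we use the weight function
\[
\omega(k)=\ell_1+\dots+\ell_\alpha+\lambda\ell_{\alpha+1},
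\qquad\omega(\bk)=\sum_j\omega(k_j).
\]
Note that $\omega(k)\ge\min(a,1)\ell_1$.

\begin{lemma}\label{lem:walsh}
For each $\theta\in(0,1)$ there is $B_\theta\ge1$, depending only on $a$ and
$\theta$, such that for all nonempty $u$,
\begin{equation}\label{eq:walsh}
\sum_{\supp(\bk)=u}4^{\theta\omega(\bk)}|\hat f(\bk)|^2
\le B_\theta^{|u|}\|f_u\|_a^2 .
\end{equation}
Moreover, $\sum_{k\ge0}2^{-\zeta\omega(k)}<\infty$ for every $\zeta>1/a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walsh}.
\end{proof}

\begin{remark}
Our upper bounds use smoothness only through \eqref{eq:walsh}. They therefore
hold for any other measure of the size of $f_u$ that satisfies this inequality.
\end{remark}

\section{Tractability under locally summable weights}\label{sec:local}

The median trick requires a random net to integrate all important Walsh
functions exactly, with constant probability. A union bound allows about $n$
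such functions in total. If the matrices are drawn one at a time, we can instead
allow about $n$ of them for each variable.

\begin{theorem}\label{thm:local}
For $0<\rho<a$ there is $A=A(a,\rho)\ge1$ with the following property. If
\begin{equation}\label{eq:local}
M=\sup_{j\in\N}\sum_{u:\,\max u=j}A^{|u|}\gamma_u^{1/\rho}<\infty,
\end{equation}
then for all $s$ and $n=2^m$ there is a randomized digital net such that, for
all $f\in L^2([0,1]^s)$,
\[
\var(\hat\mu)\le\frac2n
\min\Big\{\var(f),\ \Big(\frac{2M}n\Big)^{2\rho}\|f\|_{a,\gamma}^2\Big\}.
\]
\end{theorem}
\begin{proof}
We may assume $M>0$. Fix $\theta\in(\rho/a,1)$ and set
\[
A=B_\theta^{1/(2\rho)}\sum_{k\ge0}2^{-\theta\omega(k)/\rho},
\]
which is finite by Lemma~\ref{lem:walsh}. For $\bk$ with support
$u\ne\varnothing$, put
$r(\bk)=\gamma_uB_\theta^{|u|/2}2^{-\theta\omega(\bk)}$. Then
\[
\sum_{\bk:\,r(\bk)>0}\frac{|\hat f(\bk)|^2}{r(\bk)^2}\le\|f\|_{a,\gamma}^2,
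\qquad
\sum_{\max\supp(\bk)=j}r(\bk)^{1/\rho}\le M .
\]
Let $\varepsilon=(2M/n)^\rho$ and
$K_j=\{\bk:\max\supp(\bk)=j,\ r(\bk)>\varepsilon\}$. The second inequality
gives $|K_j|\le n/2$.

Suppose that $C_1,\dots,C_{j-1}$ have been drawn. If $C_j$ has independent
uniform entries, then $\Pr(Z(\bk)=1)=1/n$ whenever $\max\supp(\bk)=j$. So the
event that $Z$ vanishes on $K_j$ has probability at least $1/2$. Draw $C_j$
conditionally on this event. Later matrices do not affect these values of $Z$.

The resulting net satisfies $\Pr(Z(\bk)=1)\le2/n$ for every $\bk\ne\bzero$, and
$Z(\bk)=0$ whenever $r(\bk)>\varepsilon$. Both bounds follow from
\eqref{eq:var}.
\end{proof}

If $G$ has maximum degree $\Delta$, then $M\le A(1+A)^\Delta$ for its clique
weights. Every rate below $a+1/2$ is then attained on $\mathcal F_{G,s}$,
uniformly in $s$. The next corollary is stated in terms of bounds on the
individual components, as in \cite{Pan}.

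\begin{corollary}\label{cor:local}
Let $1/2<\beta<a+1/2$ and $A=A(a,\beta-1/2)$. Suppose that numbers $b_u\ge0$
satisfy $\sum_{u\ni j}A^{|u|}b_u^{1/\beta}\le M$ for every $j\in1{:}s$. Then for
each $n=2^m$ some randomized digital net has RMSE at most
$\sqrt s\,(2M/n)^\beta$ for every $f$ with $\|f_u\|_a\le b_u$ for all
$u\ne\varnothing$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:local} with $\rho=\beta-1/2$ and
$\gamma_u=b_u^{\rho/\beta}$. Then
$\|f\|_{a,\gamma}^2\le\sum_ub_u^{1/\beta}\le sM$.
\end{proof}

The factor $\sqrt s$ is the scale of the standard deviation of a sum of $s$
weakly dependent terms, and it also appears in the MC error. A bound based on
the sum over all $u$ has $s^\beta$ in its place.

\begin{remark}\label{rmk:countable}
Each $C_j$ can be drawn by rejection, with at most two trials on average and at
most $n/2$ parity tests per trial. One net can also serve countably many triples
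$(a_i,\rho_i,\gamma^{(i)})$, $i\in\N$. Use the thresholds
$\varepsilon_i=(2^{i+1}M_i/n)^{\rho_i}$ and take the union of the sets $K_j$. The
$i$-th bound then holds with $2^iM_i$ in place of $M$.
\end{remark}

We next prove lower bounds for arbitrary randomized algorithms, which may be
adaptive and nonlinear. The first is Bakhvalov's bound \cite{Bakh}. The second
adapts a lower bound for trace estimation; compare \cite{WWZ}.

\begin{theorem}\label{thm:all}
There is $c_a>0$ such that every randomized algorithm using at most $n$ function
values errs by more than $c_a\varepsilon$, with probability at least $1/2$, on
some $f$ with $\|f\|_{a,\gamma}\le1$, in each of the following cases:
\begin{enumerate}
\item[(i)] $\varepsilon=\gamma_{\{1\}}n^{-a-1/2}$ and $\gamma_{\{1\}}>0$;
\item[(ii)] $\varepsilon=gn^{-1/2}$, where $g>0$ and some $J\subseteq1{:}s$ of
size $2n$ has $\gamma_u\ge g$ for all $u\subseteq J$ with $|u|\in\{1,2\}$.
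\end{enumerate}
\end{theorem}
\begin{proof}
Let $f_\xi$ depend linearly on a standard Gaussian vector $\xi$. Suppose that its
integral is $\langle\xi,e\rangle$ and that
$\E\|f_\xi\|_{a,\gamma}^2\le b^2$. Each function value is the inner product of
$\xi$ with some vector. Suppose also that $e$ has distance at least $\delta$ from
the span of any $n$ such vectors.

Fix the random seed of the algorithm and run it on $f_\xi/(3b)$. By induction on
the evaluations, the conditional law of $\xi$ is Gaussian, and its covariance is
the projection onto the orthogonal complement of the queried vectors. So
$\langle\xi,e\rangle$ has conditional standard deviation at least $\delta$, and
the error exceeds $\delta/(12b)$ with probability at least $3/4$. Also
$\Pr(\|f_\xi\|_{a,\gamma}>3b)\le1/9$. By Fubini's theorem, some fixed integrand
in the unit ball has error above $\delta/(12b)$ with probability at least $1/2$.

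For (i), take $f_\xi=\sum_{i=0}^{2n-1}\xi_i\psi(2nx_1-i)$, where
$\psi\in C_c^\infty(0,1)$ has integral one. Then
$b=O(n^a/\gamma_{\{1\}})$. Any $n$ points miss at least $n$ of the bumps, so we
can take $\delta=1/(2\sqrt n)$.

For (ii), take $f_\xi=\sum_{j,l\in J}\xi_{jl}\varphi(x_j)\varphi(x_l)$, where
$\varphi(x)=\sqrt2\cos(2\pi x)$. Then $b=O(n/g)$, the vector $e$ is the identity
matrix, and function values correspond to matrices $yy^{\mathsf T}$. Given
$y_1,\dots,y_n\in\R^J$, let $P$ be the projection onto their orthogonal
complement. It is orthogonal to each $y_iy_i^{\mathsf T}$ in the Frobenius inner
product, and $\langle e,P\rangle/\|P\|=(\operatorname{rank}P)^{1/2}\ge\sqrt n$.
So we can take $\delta=\sqrt n$.
\end{proof}

\section{Tractability for general interaction graphs}\label{sec:graph}

If $G$ can be properly colored with finitely many colors, we can give variables
of the same color the same generating matrix. This reduces the problem to a
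fixed dimension. When we know only that $\tau(G)>0$, such a coloring need not
exist. We use random colorings instead, in which every collision pattern on a
clique is slightly less likely than under independent coloring.

Until the end of the proof of Theorem~\ref{thm:upper}, assume
$\tau=\tau(G)>0$ and put
\[
t=\lfloor1+1/\tau\rfloor\ge2,\qquad c_0=\tau^22^{-t-4}.
\]
By \eqref{eq:clique}, every clique has at most $t$ vertices. For a partition
$\pi$, we write $|\pi|$ for its number of parts.

\begin{lemma}\label{lem:color}
For all $s,h\in\N$ there are random $z_1,\dots,z_s\in\F_{2^h}$ such that, for
every clique $u$ of $G_s$ and every partition $\pi$ of $u$ with $|\pi|<|u|$,
\[
\Pr(z\text{ is constant on each part of }\pi)\le2^{-h(|u|-|\pi|+c_0)}.
\]
\end{lemma}
\begin{proof}
It suffices to construct one random sign per vertex, since $h$ independent
copies can be identified with an element of $\F_{2^h}$.

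Let $v_j$ be unit vectors as in the definition of $\tau$, and let $\xi$ be a
standard Gaussian vector. Put
$\epsilon_j=e_j\operatorname{sign}\langle\xi,v_j\rangle$. Here the $e_j$ are
independent signs, independent of $\xi$, with mean
$\delta=(\tau2^{-t-2})^{1/2}$. On every edge,
\[
\E\epsilon_j\epsilon_l=\delta^2\frac2\pi\arcsin\langle v_j,v_l\rangle
\le-\frac{\delta^2\tau}2 .
\]
For any set $w$, the product $\epsilon_w=\prod_{j\in w}\epsilon_j$ satisfies
$|\E\epsilon_w|\le\delta^{|w|}$.

The indicator that $\epsilon$ is constant on a set $b$ equals
$2^{1-|b|}\sum\epsilon_w$, summed over subsets $w\subseteq b$ of even size.
Consequently,
\[
\Pr(\epsilon\text{ is constant on each part of }\pi)
=2^{|\pi|-|u|}\sum_w\E\epsilon_w,
\]
where $w\subseteq u$ meets every part in an even number of elements. The empty
set contributes $1$. Every two-element set is an edge, and at least one occurs.
The remaining sets contribute at most $2^t\delta^4=\delta^2\tau/4$. Hence the sum
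is at most $1-\delta^2\tau/4=1-c_0\le2^{-c_0}$.
\end{proof}

The next lemma turns this coloring into parity checks.

\begin{lemma}\label{lem:block}
Let $q=2^h$ and $2\le r\le t$. Let $z$ be as in Lemma~\ref{lem:color}, and let
$Y_1,\dots,Y_s$ be independent, uniform on $\F_q\setminus\{0\}$ and independent
of $z$. For a clique $u$ of $G_s$ with $v\ge2$ vertices,
\[
\Pr\Big(\sum_{j\in u}Y_j(1,z_j,\dots,z_j^{r-1})=0\Big)\le(2t)^t
\begin{cases}q^{-r},&v>r,\\ q^{-v-c_0},&v\le r.\end{cases}
\]
\end{lemma}
\begin{proof}
Condition on $z$, and let $\pi$ be the partition of $u$ into color classes. The
sums of the $Y_j$ over the classes are independent. Each takes any given value
with probability at most $1/(q-1)\le2/q$. Any $r$ or fewer vectors
$(1,z,\dots,z^{r-1})$ with distinct $z$ are linearly independent. The equation
therefore determines $\min(r,|\pi|)$ of the class sums from the others, and its
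conditional probability is at most $2^tq^{-\min(r,|\pi|)}$. If $|\pi|=v\le r$,
the conditional probability is zero, because the $Y_j$ are nonzero.

Thus the partition into singletons contributes at most $2^tq^{-r}$ if $v>r$, and
nothing otherwise. By Lemma~\ref{lem:color}, any other partition contributes at
most
\[
2^tq^{-(v-|\pi|)-c_0-\min(r,|\pi|)}\le2^tq^{-\min(r,v)-c_0}.
\]
There are at most $t^t$ partitions.
\end{proof}

Completely random checks of the same length would give probability $q^{-r}$.
Compared with these, our checks gain on cliques of size $r$, lose only a constant
on larger cliques, and may lose a power of $q$ on smaller ones. This triangular
structure lets us combine checks of all lengths so that every size gains.

\begin{theorem}\label{thm:upper}
Let $N=\lceil4t/c_0\rceil$ and $c=\min(c_0/2,a)/(4tN^{t-2})$. There is $C$,
depending only on $a$ and $\tau$, such that for all $s$ and $n=2^m$ some
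randomized digital net satisfies
\[
\var(\hat\mu)\le Cn^{-1-2c}\|f\|_{a,G}^2\quad\text{for all }f.
\]
\end{theorem}
\begin{proof}
Put $L=\lfloor m/(2tN^{t-2})\rfloor$. If $L=0$, then $n$ is bounded in terms of
$\tau$, and uniformly random matrices suffice. Otherwise set $h_r=N^{t-r}L$ for
$2\le r\le t$. Since $\sum_rrh_r\le2tN^{t-2}L\le m$, we can reserve disjoint
blocks of columns of widths $rh_r$.

For block $r$, let $q=2^{h_r}$. Choose an $\F_2$-basis
$\beta_1,\dots,\beta_{h_r}$ of $\F_q$ and use it to identify $\F_q^r$ with
$\F_2^{rh_r}$. Draw $z$ from Lemma~\ref{lem:color} and independent uniform
$y_1,\dots,y_s\in\F_q\setminus\{0\}$. For $\ell\le L$, define the part of row
$\ell$ of $C_j$ in this block to be
\[
y_j\beta_\ell(1,z_j,\dots,z_j^{r-1}).
\]
Different blocks are drawn independently. All remaining entries of the matrices
are independent uniform bits.

Let $\supp(\bk)=u$ be a clique of size $v$. If some $k_j\ge2^L$, then
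$\sum_j\vec k_j^{\mathsf T}C_j$ contains an independent uniform row. In this case
$\Pr(Z(\bk)=1)=1/n$ and $\omega(\bk)\ge\min(a,1)L$.

Now suppose that all $k_j<2^L$. In block $r$, the vector
$\sum_j\vec k_j^{\mathsf T}C_j$ equals the sum in Lemma~\ref{lem:block}, with
$Y_j=y_j\sum_{\ell\in\kappa_j}\beta_\ell$ for $j\in u$. These variables are
independent and uniform on $\F_q\setminus\{0\}$. If $v=1$, the sum is never zero.
If $v\ge2$, Lemma~\ref{lem:block} and independence of the blocks give
\[
n\Pr(Z(\bk)=1)\le(2t)^{t^2}\,2^{-c_0h_v+\sum_{r>v}(r-v)h_r}.
\]
By the choice of $N$,
\[
\sum_{r>v}(r-v)h_r\le\frac{2th_v}N\le\frac{c_0h_v}2 .
\]
Since $h_v\ge L$, we obtain $n\Pr(Z(\bk)=1)\le(2t)^{t^2}2^{-c_0L/2}$.

Insert both cases into \eqref{eq:var}, and use \eqref{eq:walsh} with
$\theta=1/2$ in the first case. This yields
\[
n\var(\hat\mu)\le
\Big(B_{1/2}^t2^{-\min(a,1)L}+(2t)^{t^2}2^{-c_0L/2}\Big)\|f\|_{a,G}^2 .
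\]
The result follows from $L\ge m/(2tN^{t-2})-1$.
\end{proof}

For the converse, we show that a nonnegative rule with small error itself
supplies vectors with negative inner products on the edges. The same calculation
applies to estimators that do not know the graph.

\begin{theorem}\label{thm:lower}
There is $c_a>0$ such that the following holds for every $(n,R)$-selection
estimator $\tilde\mu$ on $[0,1]^s$.
\begin{enumerate}
\item[(i)] If $\tau(G_s)\le1/(2n)$, then some $f\in\mathcal F_{G,s}$ satisfies
\begin{equation}\label{eq:lower}
\Pr\Big(|\tilde\mu-\mu|>\frac{c_a}{R\sqrt n}\Big)\ge\frac12 .
\end{equation}
\item[(ii)] If $s$ is even and $s\ge132Rn$, then \eqref{eq:lower} holds for some
perfect matching $G$ of $1{:}s$ and some $f\in\mathcal F_{G,s}$.
\end{enumerate}
In both cases, $f$ is a trigonometric polynomial with only bivariate ANOVA
components.
\end{theorem}
\begin{proof}
Let $\varphi_1(x)=\cos(2\pi x)$ and $\varphi_2(x)=\sin(2\pi x)$. For a fixed
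nonnegative rule $Q$ and $j\ne l$, put
\begin{align*}
X_{jl}&=\sum_{b,b'=1}^2\Big(\sum_iw_i\varphi_b(x_{ij})\varphi_{b'}(x_{il})\Big)^2\\
&=\sum_{i,i'}w_iw_{i'}\cos\big(2\pi(x_{ij}-x_{i'j})\big)
\cos\big(2\pi(x_{il}-x_{i'l})\big).
\end{align*}
Then $0\le X_{jl}\le1$. The vectors
$v_j=\big(\sqrt{w_iw_{i'}}\cos(2\pi(x_{ij}-x_{i'j}))\big)_{i\ne i'}$ have norm at
most one, and
\begin{equation}\label{eq:gram}
X_{jl}=\sum_iw_i^2+\langle v_j,v_l\rangle\ge\frac1n+\langle v_j,v_l\rangle .
\end{equation}

For a probability distribution $p$ on pairs, define
\[
F=\sum_{j<l}\sqrt{p_{jl}}\sum_{b,b'}\xi_{jlbb'}\varphi_b(x_j)\varphi_{b'}(x_l),
\]
with independent standard Gaussian coefficients. Its integral is zero, and $QF$
is a centered Gaussian variable of variance $V(Q)=\sum_{j<l}p_{jl}X_{jl}$. If $p$
is supported on the edges of $G$, then $\E\|F\|_{a,G}^2=\Phi^2$, where
$\Phi=\|\varphi_1\|_a^2+\|\varphi_2\|_a^2$.

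We will choose $p$ independently of the draw of the rules so that
\begin{equation}\label{eq:goal}
\Pr\Big(\min_{i\le R}V(Q_i)\ge\frac1{4n}\Big)\ge\frac34 .
\end{equation}
Given rules and $p$ for which this event holds, the bound on the Gaussian
density shows that $\min_i|Q_iF|\le1/(16R\sqrt n)$ has probability at most $1/8$.
Also $\Pr(\|F\|_{a,G}>3\Phi)\le1/9$. Since $3/4-1/8-1/9>1/2$, Fubini's theorem
gives a realization of $f=F/(3\Phi)$ in the unit ball that satisfies
\eqref{eq:lower} with $c_a=1/(48\Phi)$. It remains to prove \eqref{eq:goal}.

For (i), consider the compact convex set of positive semidefinite $s\times s$
matrices $W$ with diagonal entries at most one. Raising the diagonal to one
preserves positive semidefiniteness. Therefore
\[
\min_W\max_{\{j,l\}\in G_s}W_{jl}=-\tau(G_s).
\]
By the minimax theorem, some distribution $p$ on the edges satisfies
$\sum p_{jl}W_{jl}\ge-\tau(G_s)$ for all such $W$. By \eqref{eq:gram}, every
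nonnegative rule then has $V(Q)\ge1/n-\tau(G_s)\ge1/(2n)$.

For (ii), let $G$ be a uniformly random perfect matching and let $p$ be uniform
on its edges. Fix $Q$, and let $\bar X=\E V(Q)$ be the average of $X_{jl}$ over
all pairs. From $\|\sum_jv_j\|^2\ge0$ and \eqref{eq:gram}, we get
$\bar X\ge1/n-1/(s-1)\ge1/(2n)$. One given pair belongs to $G$ with probability
$1/(s-1)$, and two given disjoint pairs with probability $1/((s-1)(s-3))$. Hence
\[
\E V(Q)^2\le\frac{2\bar X}s+\frac{s-1}{s-3}\bar X^2,
\qquad\var(V(Q))\le\frac{4\bar X}{s-3}.
\]
Chebyshev's inequality gives $\Pr(V(Q)<\bar X/2)\le32n/(s-3)\le1/(4R)$. A union
bound over the $R$ rules proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:upper}. If $\tau(G)=0$, then
$\tau(G_s)\le1/(2n)$ for all large $s$, and Theorem~\ref{thm:lower}(i) with $R=1$
gives part (ii).
\end{proof}

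\begin{remark}
The lower bound uses only bivariate components. So Theorem~\ref{thm:main} remains
true if we also require $f_u=0$ for $|u|>d$, for any fixed $d\ge2$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Power-law interactions on a lattice}

Index the variables by $\mathbb Z^d$, enumerated in any order. For $\sigma>0$, let
\begin{equation}\label{eq:tree}
\gamma_u=\Gamma_{|u|}\max_T\prod_{\{j,l\}\in T}\|j-l\|_\infty^{-\sigma},
\end{equation}
where $T$ ranges over the trees with vertex set $u$. We assume $\Gamma_v\ge0$,
$\Gamma_1=\Gamma_2=1$ and $\Gamma_v^{1/v}\to0$. These weights are translation
invariant, so all variables are equally important.

\begin{corollary}\label{cor:lattice}
For the weights \eqref{eq:tree}, consider randomized algorithms with RMSE
$O(n^{-\beta})$ on $\{\|f\|_{a,\gamma}\le1\}$, uniformly in $s$. The supremum of
the attainable $\beta$ is
\[
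\min(a,\sigma/d)+\tfrac12,
\]
and every smaller exponent is attained by randomized digital nets.
\end{corollary}
\begin{proof}
For $0<\rho<\min(a,\sigma/d)$, the sum
$S=\sum_{j\ne0}\|j\|_\infty^{-\sigma/\rho}$ is finite. By Cayley's formula,
\[
\sum_{u\ni j,\,|u|=v}\gamma_u^{1/\rho}
\le\Gamma_v^{1/\rho}\frac{v^{v-2}S^{v-1}}{(v-1)!}
\le\Gamma_v^{1/\rho}e^vS^{v-1}.
\]
So \eqref{eq:local} holds. For large $s$, there are $2n$ variables at mutual
distance at most $(2n)^{1/d}$. The two parts of Theorem~\ref{thm:all} give the
matching lower bounds.
\end{proof}

By Remark~\ref{rmk:countable}, applied to rational parameters, a single
construction attains these exponents for all $a$ and $\sigma$, with $d$ and
$\Gamma$ fixed.

Randomization is essential here. Given a deterministic algorithm, consider the
$n$ nodes it uses for the zero function. In each coordinate, choose a bump
$\psi_j$ from the proof of Theorem~\ref{thm:all}(i) that vanishes at these nodes.
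The functions $\pm s^{-1/2}\sum_j\psi_j(x_j)$ have $\|\cdot\|_{a,\gamma}$ bounded
independently of $s$, but their integrals are $\pm\sqrt s/(2n)$.

\subsection{Nonlinear functionals of moving averages}

Consider
\[
f(\bx)=\sum_{i=1}^sg_i\Big(\sum_{j=1}^sb_{ij}x_j\Big),
\qquad\sup_{\R}|g_i^{(\nu)}|\le\nu!\,H^\nu\quad(\nu\ge1).
\]
Suppose that $\beta>1$ and that all row and column sums of $(|b_{ij}|^{1/\beta})$
are at most $S$. Take an integer $a>\beta$. Applying the Poincar\'e inequality in
each variable gives
\[
\|f_u\|_a\le C^{|u|}\sum_i\sum_{\nu\in\{1,\dots,a\}^u}
|\nu|!\prod_{j\in u}(H|b_{ij}|)^{\nu_j},
\]
where $|\nu|=\sum_j\nu_j$. Now use subadditivity of $y^{1/\beta}$, remove one
factor belonging to the variable $j$, and apply the multinomial theorem with
$\nu_l!\le a^{\nu_l}$. For some $C'=C'(a,\beta,H)$, this gives
\[
\sum_{u\ni j}A^{|u|}\|f_u\|_a^{1/\beta}
\le\sum_{v\ge1}\frac{(v!)^{1/\beta}(C'S)^v}{(v-1)!}<\infty .
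\]
By Corollary~\ref{cor:local}, $s^{-1/2}f$ can be integrated with RMSE
$O(n^{-\beta})$, uniformly in $s$. If $|b_{ij}|$ decays exponentially in $|i-j|$,
as for a stable autoregression, every $\beta$ is allowed.

\subsection{A graph on which the rate saturates}

Fix $\tau\in(0,1)$. Join $y,y'\in\{\pm1\}^D$ when
$\langle y,y'\rangle\le-\tau D$, and let $G$ be the disjoint union of these graphs
over $D\in\N$. Then $\tau(G)\ge\tau$. We claim that digital nets cannot have
$c>\tau/(1-\tau)$ in Theorem~\ref{thm:main}(i), for any $a$.

Let $\varrho\in(\tau,1)$. Let $y,y'$ be uniform, with independent coordinate pairs
of correlation $-\varrho$. They form an edge with probability tending to one as
$D\to\infty$. The reverse hypercontractive inequality \cite{MORSS} gives
\[
\Pr(y\in U,\,y'\in U)\ge\Pr(y\in U)^{2/(1-\varrho)}
\quad\text{for every }U\subseteq\{\pm1\}^D.
\]
Color each variable by the first row of its generating matrix. There are $n$
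colors, so by convexity $y$ and $y'$ have the same color with probability at
least $n^{-(1+\varrho)/(1-\varrho)}$. For large $D$, some edge $\{j,l\}$ is
therefore monochromatic with at least half this probability. By \eqref{eq:var},
the variance for $(x_j-\frac12)(x_l-\frac12)$ is at least a constant times
$n^{-(1+\varrho)/(1-\varrho)}$. Letting $\varrho\downarrow\tau$ proves the claim.

\subsection{Signed weights}

Our last example shows that nonnegativity cannot be dropped from
Theorem~\ref{thm:lower}(i). It uses the matrix with which Haemers \cite{Haemers}
separated the Shannon capacity from the Lov\'asz number.

\begin{proposition}\label{prop:signed}
There is a graph $G$ with $\tau(G)=0$ and the following property. For $a\ge200$,
some randomized $n$-point linear rules with signed weights have RMSE
$O(n^{-0.51})$, uniformly over $s$ and over all $f\in\mathcal F_{G,s}$ with
$f_u=0$ for $|u|>2$.
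\end{proposition}
\begin{proof}
See Appendix~\ref{app:signed}.
\end{proof}

\section{Discussion}\label{sec:disc}

In the randomized setting, dimension-independent rates do not require the
variables to decrease in importance. It is enough that each variable has
summable interactions. For a fixed interaction graph, the vector chromatic number
decides whether any gain in order is possible with nonnegative rules. For such
rules, knowledge of the interactions is also needed: a known matching allows
nearly $n^{-a-1/2}$, while an unknown one leaves medians of boundedly many
replicates at the MC rate.

Several questions remain open. The exponent in Theorem~\ref{thm:upper} is far
below the limit $\tau/(1-\tau)$ for general graphs, and its constants make that
construction impractical. For general weights $\gamma_u$,
condition~\eqref{eq:local} is sufficient and its exponent is sharp, but we have no
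necessary and sufficient condition. Finally, Proposition~\ref{prop:signed} shows
that signed rules need a different criterion, at least for pairwise
interactions. Its proof suggests one based on matrix rank.

\appendix

\section{Proof of Lemma~\ref{lem:walsh}}\label{app:walsh}

We use dyadic differences, as in \cite{Yoshiki}. Group the integers $k\ge1$
according to the set $T$ of the $\min(|\kappa|,\alpha+1)$ largest elements of
$\kappa$. On each group, $\omega$ has a constant value $\omega(T)$. At most
$\ell^\alpha$ sets $T$ have largest element $\ell$. Hence
\begin{equation}\label{eq:groups}
\sum_T2^{-\eta\omega(T)}<\infty\quad\text{for every }\eta>0 .
\end{equation}
A group has one member if $|T|\le\alpha$. Otherwise it has
$2^{\min T-1}\le2^{\omega(T)/a}$ members. Together with \eqref{eq:groups}, this
proves the second assertion.

Let $g$ be a function on $[0,1]$ with extension $\tilde g$. Let $P_T$ be the
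orthogonal projection onto the span of the Walsh functions with
$\kappa\supseteq T$. Then $P_T=\prod_{\ell\in T}(I-S_\ell)/2$, where $S_\ell$ flips
digit $\ell$ of the argument. Consequently,
\[
|P_Tg(x)|=2^{-|T|}|\Delta_Tg(x^\circ)|.
\]
Here $x^\circ$ is $x$ with the digits in $T$ set to zero, and $\Delta_T$ is the
product of the forward differences with steps $2^{-\ell}$, $\ell\in T$. It follows
that $\|P_Tg\|_{L^2}\le\|\Delta_T\tilde g\|_{L^2(\R)}$.

Use $|e^{iy}-1|\le|y|$ for the first $\alpha$ elements of $T$ in decreasing
order, and $|e^{iy}-1|\le2|y|^\lambda$ for the next one, if present. The Fourier
multiplier of $\Delta_T$ is then bounded by $2^{1-\omega(T)}(1+y^2)^{a/2}$. Thus
$\|P_Tg\|_{L^2}^2\le4^{1-\omega(T)}\|g\|_a^2$, and
\[
\sum_{k\ge1}4^{\theta\omega(k)}|\hat g(k)|^2
\le4\sum_T4^{-(1-\theta)\omega(T)}\|g\|_a^2 .
\]
The sum over $T$ is finite by \eqref{eq:groups}. This proves \eqref{eq:walsh} for
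$|u|=1$. The general case follows because the norm of a tensor product of
operators between Hilbert spaces is the product of their norms.

\section{Proof of Proposition~\ref{prop:signed}}\label{app:signed}

The Schl\"afli graph is $16$-regular on a set $V$ of $27$ vertices. Its adjacency
matrix $H$ has eigenvalues $16$, $4$ and $-2$, with multiplicities $1$, $6$ and
$20$. Let $J$ be the all-ones matrix. Then $W=H+2I-J$ has rank $7$ and spectral
norm $9$. It equals one on the diagonal and zero on the edges.

\emph{The graph.} Join two elements of $V^D$ if their entries are equal or
adjacent in every coordinate, and equal in at most $2D/17$ coordinates. Let $G$
be the disjoint union of these graphs over $D\in\N$.

The matrix $(H+2I)/486$ is a probability distribution on $V^2$. It is positive
semidefinite and gives mass $1/9<2/17$ to the diagonal. Under its $D$-th tensor
power, a random pair $(j,l)$ is therefore an edge with probability tending to
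one. Positive semidefiniteness gives $\E\langle v_j,v_l\rangle\ge0$ for any
assignment of unit vectors. Hence $\tau(G)=0$.

Fix $h\in\N$. For each $D$, sample $h$ coordinates uniformly with replacement.
Reading these coordinates maps every vertex $j$ of $G$ to some $y(j)\in V^h$. Put
$W_{jl}^{(h)}=W^{\otimes h}(y(j),y(l))$. On every edge of $G$,
\begin{equation}\label{eq:edge}
W_{jl}^{(h)}=\mathbf 1\{y(j)=y(l)\},
\qquad\E\big(W_{jl}^{(h)}\big)^2\le(2/17)^h .
\end{equation}

\emph{A signed combination of cuts.} The tensor power of the spectral
decomposition of $W$ writes $W^{\otimes h}$ as a sum of $7^h$ terms
$\lambda_\nu u_\nu u_\nu^{\mathsf T}$, with $|\lambda_\nu|\le9^h$ and
$\|u_\nu\|=1$. Every entry of $u_\nu$ is a product of $h$ numbers from a fixed set
of at most $189$ numbers. So $u_\nu$ takes at most $(h+1)^{189}$ values. Since
the diagonal of $W^{\otimes h}$ is one,
\[
1-W^{\otimes h}(y,y')=\tfrac12\sum_\nu\lambda_\nu\big(u_\nu(y)-u_\nu(y')\big)^2 .
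\]
Let $\delta_S(y,y')$ indicate that $S$ contains exactly one of $y$ and $y'$. For
disjoint sets $U$ and $U'$, the function
$(\delta_U+\delta_{U'}-\delta_{U\cup U'})/2$ indicates that one argument lies in
$U$ and the other in $U'$. Apply this to all pairs of level sets of each $u_\nu$,
and pull the sets back to $1{:}s$. Add the empty set with a coefficient that makes
the coefficients sum to one. We obtain
\begin{equation}\label{eq:cuts}
W_{jl}^{(h)}=\sum_Sw_S\big(1-\delta_S(j,l)\big),\qquad
\sum_Sw_S=1,\qquad\sum_S|w_S|=O(64^h),
\end{equation}
with $O(7^h(h+1)^{378})$ terms.

\emph{The rule.} Let $K=\{(k,k')\in\N_0^2:\omega(k)+\omega(k')\le16h\}$.
Lemma~\ref{lem:walsh} with $\zeta=2/a$ gives $|K|=O(2^{32h/a})$. Write $\oplus$
for digitwise addition modulo two. By a union bound, there is a two-dimensional
net with matrices $C,C'$ and at most $6|K|$ points for which $Z$ vanishes at every
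nonzero vector of the form
\[
(k,k'),\quad(k\oplus k',0),\quad(0,k\oplus k'),\qquad(k,k')\in K .
\]
Let $\hat\mu_S$ use the matrix $C$ for $j\in S$ and $C'$ for $j\notin S$, and let
$Z_S$ be its indicator. Use the same digital shift for all $S$, and set
$\tilde\mu=\sum_Sw_S\hat\mu_S$. For $a\ge200$ we have $7\cdot2^{32/a}<8$, so this
rule has $O(8^h)$ nodes. As in \eqref{eq:var},
\[
\E|\tilde\mu-\mu|^2=\sum_{\bk\ne\bzero}
\E\Big(\sum_Sw_SZ_S(\bk)\Big)^2|\hat f(\bk)|^2 .
\]

Suppose that $\omega(\bk)\le16h$. If $\supp(\bk)$ is a single vertex, every
$Z_S(\bk)$ is zero. If it is an edge $\{j,l\}$, then
$Z_S(\bk)=\mathbf 1\{k_j=k_l\}(1-\delta_S(j,l))$. By \eqref{eq:edge} and
\eqref{eq:cuts}, these frequencies contribute at most $(2/17)^h$. By
\eqref{eq:cuts} and \eqref{eq:walsh} with $\theta=1/2$, the remaining frequencies
contribute $O(64^{2h}2^{-16h})=O(16^{-h})$. The mean squared error is thus
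$O(8.5^{-h})$, uniformly in $s$. Since $\log8.5/(2\log8)>0.51$, the proposition
follows.

\end{document}
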